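\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Dual-Free Methods Are Nearly Round-Optimal\\ for Decentralized Optimization with Separable,\\ Jointly Convex Bregman Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many communication rounds a network needs to minimize a sum of convex functions that are smooth relative to a kernel, which also serves as regularizer. Gradient methods cannot always be accelerated in this setting. Yet, a node knows its whole function, and could use conjugates, proximal operators or anything else to save rounds. We show that, in the worst case, this saves at most a logarithmic factor for all weighted separable kernels on the positive orthant whose Bregman divergence is jointly convex. Our lower bound holds for every randomized protocol with unlimited local computation, and its finite messages may be exponentially long in the dimension, which is taken large. The upper bound uses gradients only. On any connected graph of diameter $\Delta_G$, for a large relative condition number $\kappa$ and a precision $\varepsilon\le1/\kappa$, the round complexity is $\Theta_r(\Delta_G\kappa^{1/r}\log\varepsilon^{-1})$ for the power kernel of exponent $r\in(1,2]$. For the entropy, it is $\Delta_G\kappa\log\varepsilon^{-1}$ up to a factor $O(\log\kappa)$. The proof embeds pointer chasing in a convex problem in such a way that the nodes' disagreements fall on the coordinates where the kernel is most curved.
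\end{abstract}

\section{Introduction}\label{sec:intro}
The $n\ge2$ nodes of a connected graph $G$ of diameter $\Delta_G$ wish to solve
\begin{equation}\label{eq:problem}
\min_{x\in X}F(x)\triangleq\sigma D_h(x,x_0)+\sum_{i=1}^nf_i(x),
\end{equation}
where $\sigma>0$, and $D_h(x,y)=h(x)-h(y)-\nabla h(y)^\top(x-y)$ is the Bregman divergence of a kernel $h$. The set $X\subset(0,\infty)^d$ is a compact box that contains $x_0$. Only node $i$ knows $f_i$, which is differentiable, convex, and $L_i$-smooth relative to $h$, meaning that $L_ih-f_i$ is convex \citep{bauschke2017,lu2018}. We write $L=\sum_iL_i$, and call $\kappa=L/\sigma\ge1$ the relative condition number. Let $x^\star$ be the minimizer. Given a bound $\rho\ge D_h(x^\star,x_0)$, a point $x$ has \emph{precision} $\varepsilon$ if $F(x)-F(x^\star)\le\varepsilon\sigma\rho$.

\begin{assumption}[Kernel]\label{ass:kernel}
$h(x)=\sum_{k=1}^dw_k\phi(x_k)$, where $w_k>0$, $\phi$ is twice continuously differentiable on $(0,\infty)$ with $\phi''>0$, and $\omega\triangleq1/\phi''$ is concave.
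\end{assumption}

Concavity of $\omega$ is equivalent to joint convexity of $D_\phi$ \citep{bauschke2001}. Examples are the entropy, with $\omega(x)=x$, and the power kernels $\phi\propto x^r$ for $1<r\le2$, with $\omega(x)=x^{2-r}$. For these examples, rescaling the coordinates removes the weights $w_k$.

A \emph{protocol} runs in synchronous rounds. In each round, every node sends $B$ bits to each neighbor. These bits are an arbitrary function of its own $f_i$, of the messages it has received, and of shared randomness. At the end, a designated node outputs a point $\hat x\in X$. Everything except the $f_i$ is public, including the kernel. Some limit on $B$ is unavoidable, since otherwise the nodes would just send their functions.

\textbf{Dual and dual-free methods.} In the Euclidean case, the first optimal decentralized methods required gradients of conjugate functions or proximal operators \citep{scaman2017,hendrikx2020optimal}. \citet{hendrikx2020dvr} avoid these oracles by taking Bregman steps on a dual problem, and observe that direct acceleration is lost in the process. Later methods reach the optimal Euclidean rates with gradients only \citep{kovalev2020,li2020}. This raises the question of what stronger local oracles can bring when Bregman steps cannot be avoided.

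\textbf{Bregman methods.} Bregman gradient descent needs $O(\kappa\log\varepsilon^{-1})$ iterations. \citet{hanzely2021} obtain faster rates under a triangle scaling inequality. \citet{hendrikx2020spag} use a local loss as the kernel in order to save communications. Their rate depends on $\sqrt\kappa$ asymptotically, but on $\sqrt{\kappa K}$ in the worst case, where $K$ is the Euclidean condition number of the kernel. On the negative side, \citet{dragomir2022} rule out acceleration with a kernel built together with the objective, and \citet{aguirre2026} rule it out for the entropy. Both results concern first-order queries to one function. They do not bound communications, because a node that holds such a function can minimize it alone.

\textbf{Distributed lower bounds.} The Euclidean $\sqrt\kappa$ round bounds of \citet{arjevani2015} and \citet{scaman2017} restrict the vectors that a node may compute to certain spans. \citet{woodworth2016} remove the span assumption for finite sums with gradient and proximal oracles, and leave open whether some other realistic oracle is more powerful. Other works bound the total number of bits rather than rounds \citep{ghadiri2024}.

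\textbf{Our contributions.} Define, for $T\ge1$,
\begin{equation}\label{eq:chi}
\chi_\phi(T)=\inf_{b>0}\frac{T^2\,\omega(b)}{\omega(Tb)},\qquad T_\phi(\kappa)=\chi_\phi^{-1}(\kappa)\in[\sqrt\kappa,\kappa].
\end{equation}
Let $\kappa$ be large and $\varepsilon\le1/\kappa$. For every $\phi$ in Assumption~\ref{ass:kernel} and every graph, we prove that the round complexity is $\Delta_GT_\phi(\kappa)\log\varepsilon^{-1}$ up to a factor $O(\log\kappa)$, in the worst case over dimensions, weights and boxes. The dimension of the hard instances grows only logarithmically with $B$. The table gives the bounds in units of $\Delta_G\log\varepsilon^{-1}$, up to constants (which depend on $r$ in the third row).

\begin{center}
\begin{tabular}{lcc}
\toprule
Kernel & Necessary for all protocols & Sufficient with gradients\\
\midrule
Any $\phi$ in Assumption~\ref{ass:kernel} & $T_\phi(\kappa)/\log\kappa$ & $T_\phi(\kappa)$\\
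Entropy & $\kappa/\log\kappa$ & $\kappa$\\
Power $r\in(1,2]$ & $\kappa^{1/r}$ & $\kappa^{1/r}$\\
A kernel with condition number $K\in[2,\kappa]$ & $\min(\kappa/\log K,\sqrt{\kappa K})$ & $\sqrt{\kappa K}$\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{sec:design} builds the hard instance. Section~\ref{sec:lower} states the lower bound, together with a finite-sum version that holds for every oracle with finite answers. Section~\ref{sec:acc} gives the matching dual-free method, which is a variant of known accelerated schemes. The appendix contains all proofs.

\section{Instance Design}\label{sec:design}
We first turn convex sets into relatively smooth functions. We then encode a sequential search problem in two convex sets, and finally place these sets on the network.

\subsection{Bregman envelopes}
A positive concave function on $(0,\infty)$ satisfies
\begin{equation}\label{eq:omega}
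\omega(x)\le\omega(sx)\le s\,\omega(x)\qquad\text{for all }x>0,\ s\ge1.
\end{equation}
Thus $s\chi_\phi(T)\le\chi_\phi(sT)\le s^2\chi_\phi(T)$ for $s\ge1$. Since $\chi_\phi(1)=1$, the inverse in~\eqref{eq:chi} is well defined and lies in the stated range. For a nonempty compact convex set $C\subset(0,\infty)^d$, let
\[
E_C(x)=\min_{u\in C}D_h(x,u).
\]
This is a Bregman--Moreau envelope \citep{bauschke2018}. Such envelopes also appear in \citet{aguirre2026}.

\begin{lemma}\label{lem:envelope}
Under Assumption~\ref{ass:kernel}, $D_h$ is jointly convex, and $E_C$ is convex, differentiable and $1$-smooth relative to $h$ on $(0,\infty)^d$. Its gradient is $\nabla h(x)-\nabla h(u)$, where $u$ attains the minimum.
\end{lemma}
\begin{proof}
Taylor's formula gives
\begin{equation}\label{eq:taylor}
D_\phi(x,u)=\int_0^1(1-s)\frac{(x-u)^2}{\omega(u+s(x-u))}\,ds.
\end{equation}
The integrand is jointly convex, because $y^2/z$ is convex and nonincreasing in $z>0$, and $\omega$ is concave. Partial minimization preserves convexity, so $E_C$ is convex. Moreover, $h(x)-E_C(x)=\max_{u\in C}\{h(u)+\nabla h(u)^\top(x-u)\}$ is convex, with subgradient $\nabla h(u)$ at a maximizer $u$. Two convex functions whose sum is differentiable are both differentiable.
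\end{proof}

\subsection{Encoding pointers}
Fix an integer $T\ge20$ and a level $b>0$ such that
\begin{equation}\label{eq:condition}
\kappa\ \ge\ 6T\int_1^T\frac{\omega(b)}{\omega(sb)}\,ds,
\end{equation}
and set $a=Tb$, $\Lambda=\kappa/2$ and $\vartheta=(T-5)/(T+2)$. Two players, Alice and Bob, hold maps $\alpha_1,\dots,\alpha_J$ and $\beta_1,\dots,\beta_J$ from $[N]=\{1,\dots,N\}$ to itself. These define the path
\begin{equation}\label{eq:path}
q_0=1,\qquad p_t=\alpha_t(q_{t-1}),\qquad q_t=\beta_t(p_t),\qquad t=1,\dots,J.
\end{equation}
Following this path is the pointer chasing problem \citep{nisan1993}. We need $N\gg B$, so we represent pointers by codewords rather than by coordinates. \citet{feldman2016} similarly uses codes to store exponentially many bits in a convex function.

Let $\ell=\lceil4T^2\ln N\rceil$. Choose words $c_1,\dots,c_N\in[2T]^\ell$ and $s_1,\dots,s_N\in\{\pm1\}^\ell$ such that
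\begin{equation}\label{eq:codes}
|\{j:c_p(j)=c_{p'}(j)\}|\le\ell/T\quad(p\ne p'),\qquad s_q^\top s_{q'}\le\ell/T\quad(q\ne q').
\end{equation}
Such words exist. Indeed, for uniformly random words, each of these fewer than $N^2$ conditions fails with probability at most $e^{-\ell/(2T^2)}\le N^{-2}$ by Hoeffding's inequality.

A vector $x$ consists of $J$ layers $x^{(1)},\dots,x^{(J)}$, each indexed by $[\ell]\times[2T]\times\{\pm1\}$, so that $d=4JT\ell$. Within a layer, we define
\[
S^\pm(p,q)=\{(j,c_p(j),\pm s_q(j)):j\in[\ell]\},\qquad P(p)=S^+(p,q)\cup S^-(p,q).
\]
The set $P(p)$ does not depend on $q$. Thus $p$ selects $2\ell$ coordinates, and $q$ splits them into two halves. We write $x^{(t)}[S]=\ell^{-1}\sum_{k\in S}x^{(t)}_k$ and $S_t^\pm=S^\pm(p_t,q_t)$. The public data are
\[
h(x)=\sum_{t=1}^Jw_t\sum_k\phi(x^{(t)}_k)\ \text{ with }w_t=\vartheta^{2t},\qquad X=[b,a]^d,\qquad x_0=(b,\dots,b).
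\]
Alice's set $C_A$ consists of the $u\in X$ such that
\begin{align}
\vartheta\big(u^{(1)}[P(\alpha_1(1))]-2b\big)&\ge a-5b,\label{eq:A1}\\
\vartheta\big(u^{(t+1)}[P(\alpha_{t+1}(q))]-2b\big)&\ge u^{(t)}[S^+(p,q)]-u^{(t)}[S^-(p,q)]-b\qquad\forall\,p,q,\ t<J.\label{eq:A2}
\end{align}
Bob's set $C_B$ consists of the $v\in X$ such that
\begin{equation}\label{eq:B}
v^{(t)}[S^-(p,\beta_t(p))]\le\zeta_t\qquad\forall\,p,\ t\le J.
\end{equation}
The caps $\zeta_t\in[3b,4b]$ are public numbers specified in Appendix~\ref{app:minimizer}. Each set depends only on the maps of its owner. The slack of order $b$ makes the constraints off the path harmless, like the insensitive zones of \citet{woodworth2016}.

The intuition is as follows. Alice requires that an imbalance between the two halves of one layer be passed on, as mass, to the next layer. Bob forces that mass into one half, which creates the next imbalance. A signal of height $a$ therefore travels along the path. To stop it within $O(T)$ layers, the players must disagree by about $a/T$ per layer. In the usual chain construction, they disagree on coordinates of size $a$. Here, Alice can only lose signal through $S_t^-$, which Bob keeps small. They thus disagree on coordinates of size $b$, where the kernel is $\omega(a)/\omega(b)$ times more curved. For the entropy, this gains a factor $T$.

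\subsection{Distributed instance}
Let $\cA$ and $\cB$ be nonempty sets of nodes at graph distance $\Delta\ge1$. We set $f_i=\sigma\Lambda E_{C_A}/|\cA|$ for $i\in\cA$, $f_i=\sigma\Lambda E_{C_B}/|\cB|$ for $i\in\cB$, and $f_i=0$ elsewhere. By Lemma~\ref{lem:envelope}, this is an instance of Problem~\eqref{eq:problem} with condition number $\kappa$, and
\begin{equation}\label{eq:hard}
F(x)/\sigma=D_h(x,x_0)+\Lambda E_{C_A}(x)+\Lambda E_{C_B}(x).
\end{equation}

\section{Lower Bounds}\label{sec:lower}
We now state the main result.

\begin{theorem}\label{thm:lower}
Let $\phi$ satisfy Assumption~\ref{ass:kernel}, and let the integer $T\ge20$ and $b>0$ satisfy~\eqref{eq:condition}. Fix a graph, two node sets at distance $\Delta\ge1$, and integers $R,B\ge1$. There are public data $(h,X,x_0)$ in dimension
\[
d=O\big((T+R/\Delta)\,T^3\ln(nBRT)\big)
\]
such that, for every randomized protocol with $R$ rounds and $B$-bit messages, some instance of the form~\eqref{eq:hard} satisfies, with probability at least $9/10$,
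\begin{equation}\label{eq:lower}
F(\hat x)-F(x^\star)\ \ge\ \frac{\sigma D_h(x^\star,x_0)}{600\ln T}\exp\Big(-\frac{10R}{\Delta T}\Big).
\end{equation}
The value $D_h(x^\star,x_0)$ is positive and is the same for all these instances.
\end{theorem}
\begin{proof}[Proof sketch]
Appendix~\ref{app:pointer} shows that two players learn at most one new pointer per exchange, unless they send a number of bits polynomial in $N$. Appendix~\ref{app:instance} computes $x^\star$ exactly: it is close to $a$ on every set $S_t^+$, and at most $4b$ elsewhere. A point that is accurate in layer $t$ therefore reveals $q_t$. Since $\Delta$ rounds of the network can be simulated in one exchange, the output is inaccurate beyond layer $\lceil R/(2\Delta)\rceil$. The weights of these layers give~\eqref{eq:lower}.
\end{proof}

\textbf{Oracles and message size.} Local computation is not counted, so the nodes may evaluate conjugates, proximal operators or derivatives of any order exactly. With the other parameters fixed, $d=O(\ln B)$, so messages may have $e^{\Omega(d)}$ bits. Exact real-valued messages are not covered.

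\textbf{Role of the box.} The hard functions are defined on the whole orthant, and $x^\star$ minimizes $F$ there. The proof bounds $D_h(\hat x,x^\star)$ from below, and clipping $\hat x$ to $X$ can only decrease this quantity. The theorem thus also holds without the box. For the Euclidean kernel, the same argument applies on $\R^d$.

\textbf{Balanced local constants.} Taking the two ends of a diameter gives $\Delta=\Delta_G$. On a path, one may instead take the first and last thirds of the nodes. Then $L_i=O(L/n)$ for all $i$, and $\Delta$ is of order $\gamma^{-1/2}$, where $\gamma$ is the normalized spectral gap of the Laplacian. The Euclidean case then gives the communication bound of \citet{scaman2017} in our model.

\textbf{Finite sums.} The construction also applies to a single machine with $m$ summands. Let an \emph{oracle call} consist in choosing an index $i$ and an arbitrary map from functions to $\{0,1\}^B$, and observing the value of this map at $f_i$.

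\begin{theorem}\label{thm:sum}
Let $\phi$ satisfy Assumption~\ref{ass:kernel}, let $m$ be even, and let the integer $T\ge20$ and $b>0$ satisfy~\eqref{eq:condition} with $2\kappa/m$ in place of $\kappa$. For all integers $U,B\ge1$, there are public data in dimension $O((mT+U)T^3\ln(BUT))$ with the following property. For every randomized algorithm that makes at most $U$ adaptive oracle calls, some instance with $m$ summands and $L_i=\sigma\kappa/m$ satisfies, with probability at least $9/10$,
\[
F(\hat x)-F(x^\star)\ \ge\ \frac{\sigma D_h(x^\star,x_0)}{2400\ln T}\exp\Big(-\frac{40U}{mT}\Big).
\]
\end{theorem}

In the Euclidean case, with $\kappa/m$ large and $\varepsilon\le1/\kappa$, this gives $U=\Omega(\sqrt{m\kappa}\log\varepsilon^{-1})$. Accelerated variance reduction attains this order with gradients \citep{allenzhu2018}. In this regime, no oracle that reads one summand and returns subexponentially many bits improves on the worst-case order of gradient methods. This answers the question of \citet{woodworth2016} for oracles with finite answers.

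\section{Acceleration}\label{sec:acc}
This section shows that gradients achieve nearly all the acceleration that Theorem~\ref{thm:lower} leaves possible. Algorithm~\ref{algo} is a strongly convex variant of the schemes of \citet{auslender2006} and \citet{hanzely2021}. To compute $\mathrm{Sum}(y)$, each node rounds the coordinates of $\nabla f_i(y)$ to multiples of $\delta/(n\,\mathrm{diam}_1X)$, where $\mathrm{diam}_1$ is the $\ell_1$ diameter. The rounded vectors are added along a breadth-first tree and the total is broadcast, which takes at most $2\Delta_G$ rounds. All nodes then perform the same update, which splits into $d$ scalar problems.

\begin{algorithm}[h]
\caption{Dual-free accelerated method$(x_0,\delta)$}\label{algo}
\begin{algorithmic}[1]
\STATE $\theta=1/(2T_\phi(\kappa))$
\STATE $x_1=z_1=\arg\min_{x\in X}\ \mathrm{Sum}(x_0)^\top x+(L+\sigma)D_h(x,x_0)$
\FOR{$t=1,2,\dots$}
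\STATE $y_t=(1-\theta)x_t+\theta z_t$
\STATE $z_{t+1}=\arg\min_{x\in X}\ \theta\,[\mathrm{Sum}(y_t)^\top x+\sigma D_h(x,x_0)]+(1-\theta)\sigma D_h(x,z_t)$
\STATE $x_{t+1}=(1-\theta)x_t+\theta z_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:kernel}, Algorithm~\ref{algo} computes $x_t$ with $t$ gradients per node and at most $2\Delta_Gt$ rounds, and
\[
F(x_t)-F(x^\star)\le(1-\theta)^{t-1}L\,D_h(x^\star,x_0)+\delta.
\]
Given a bound $\Gamma$ on all $\|\nabla f_i\|_\infty$ over $X$, messages of $O(d\log(n+n^2\Gamma\,\mathrm{diam}_1X/\delta))$ bits suffice.
\end{theorem}

On the hard instances, $\Gamma$ and $\mathrm{diam}_1X/D_h(x^\star,x_0)$ do not depend on $\ell$. As $\ell$ grows, Algorithm~\ref{algo} thus needs only $O(d)$ bits per message, so the two bounds hold in the same model. Below, \emph{necessary} means that for every $B$, each protocol with fewer rounds fails with probability at least $9/10$ on some instance of dimension $O(\kappa^4\ln\varepsilon^{-1}\ln(nB/\varepsilon))$.

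\begin{corollary}\label{cor:main}
Let $\kappa$ exceed an absolute constant, and let $\varepsilon\le1/\kappa$. For every connected graph and every $\phi$ in Assumption~\ref{ass:kernel}, $O(\Delta_GT_\phi(\kappa)\ln\varepsilon^{-1})$ rounds suffice to reach precision $\varepsilon$, and $\Omega(\Delta_GT_\phi(\kappa)\ln\varepsilon^{-1}/\ln\kappa)$ rounds are necessary. Moreover:
\begin{enumerate}
\item For the unweighted entropy, these bounds hold with $T_\phi(\kappa)=\kappa$.
\item For the unweighted power kernel with $r\in(1,2]$, and $\kappa$ large enough in terms of $r$, $\Theta_r(\Delta_G\kappa^{1/r}\ln\varepsilon^{-1})$ rounds are necessary and sufficient.
\item For $2\le K\le\kappa$, there are separable kernels with $K^{-1}I\preccurlyeq\nabla^2h\preccurlyeq I$ for which $O(\Delta_G\sqrt{\kappa K}\ln\varepsilon^{-1})$ rounds suffice and $\Omega(\Delta_G\min(\kappa/\ln K,\sqrt{\kappa K})\ln\varepsilon^{-1})$ rounds are necessary.
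\end{enumerate}
\end{corollary}

\textbf{Preconditioning and momentum.} Using the kernel without momentum costs $\kappa$, and using Euclidean momentum without the kernel costs $\sqrt{\kappa K}$. By the last item, when only $\kappa$ and $K$ are prescribed, no protocol beats the better of the two by more than a logarithm. When $K\ln^2K\le\kappa$, the worst-case rate $\sqrt{\kappa K}$ of \citet{hendrikx2020spag} is optimal up to a constant. This is consistent with their asymptotic rate, since our instance depends on $\varepsilon$. It does not exclude gains from further assumptions, such as independent and identically distributed data.

\section{Conclusion}
For separable kernels with a jointly convex divergence, the worst-case number of rounds is governed by the single quantity $T_\phi(\kappa)$, and a dual-free method is optimal among all protocols up to a factor $O(\log\kappa)$. This factor disappears for power kernels. We do not know whether it can be removed for the entropy. We also do not prove a matching upper bound for Theorem~\ref{thm:sum} outside the Euclidean case.

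\begin{thebibliography}{99}\small
\bibitem[Aguirre and Ostrovskii(2026)]{aguirre2026} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
\bibitem[Allen-Zhu(2018)]{allenzhu2018} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{JMLR}, 2018.
\bibitem[Arjevani and Shamir(2015)]{arjevani2015} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem[Auslender and Teboulle(2006)]{auslender2006} A.~Auslender and M.~Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.}, 2006.
\bibitem[Bauschke and Borwein(2001)]{bauschke2001} H.~H. Bauschke and J.~M. Borwein. Joint and separate convexity of the Bregman distance. \emph{Studies in Computational Mathematics}, 2001.
\bibitem[Bauschke et~al.(2017)]{bauschke2017} H.~H. Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. \emph{Math. Oper. Res.}, 2017.
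\bibitem[Bauschke et~al.(2018)]{bauschke2018} H.~H. Bauschke, M.~N. Dao, and S.~B. Lindstrom. Regularizing with Bregman--Moreau envelopes. \emph{SIAM J. Optim.}, 2018.
\bibitem[Das~Sarma et~al.(2012)]{dassarma2012} A.~Das~Sarma et~al. Distributed verification and hardness of distributed approximation. \emph{SIAM J. Comput.}, 2012.
\bibitem[Dragomir et~al.(2022)]{dragomir2022} R.-A. Dragomir, A.~Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Math. Program.}, 2022.
\bibitem[Feldman(2016)]{feldman2016} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NeurIPS}, 2016.
\bibitem[Ghadiri et~al.(2024)]{ghadiri2024} M.~Ghadiri, Y.~T. Lee, S.~Padmanabhan, W.~Swartworth, D.~Woodruff, and G.~Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.
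\bibitem[Hanzely et~al.(2021)]{hanzely2021} F.~Hanzely, P.~Richt\'arik, and L.~Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. \emph{Comput. Optim. Appl.}, 2021.
\bibitem[Hendrikx et~al.(2020a)]{hendrikx2020dvr} H.~Hendrikx, F.~Bach, and L.~Massouli\'e. Dual-free stochastic decentralized optimization with variance reduction. arXiv:2006.14384, 2020.
\bibitem[Hendrikx et~al.(2020b)]{hendrikx2020optimal} H.~Hendrikx, F.~Bach, and L.~Massouli\'e. An optimal algorithm for decentralized finite sum optimization. arXiv:2005.10675, 2020.
\bibitem[Hendrikx et~al.(2020c)]{hendrikx2020spag} H.~Hendrikx, L.~Xiao, S.~Bubeck, F.~Bach, and L.~Massouli\'e. Statistically preconditioned accelerated gradient method for distributed optimization. arXiv:2002.10726, 2020.
\bibitem[Kovalev et~al.(2020)]{kovalev2020} D.~Kovalev, A.~Salim, and P.~Richt\'arik. Optimal and practical algorithms for smooth and strongly convex decentralized optimization. arXiv:2006.11773, 2020.
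\bibitem[Li et~al.(2020)]{li2020} H.~Li, Z.~Lin, and Y.~Fang. Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization. arXiv:2009.04373, 2020.
\bibitem[Lu et~al.(2018)]{lu2018} H.~Lu, R.~M. Freund, and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.}, 2018.
\bibitem[Nisan and Wigderson(1993)]{nisan1993} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 1993.
\bibitem[Scaman et~al.(2017)]{scaman2017} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
\bibitem[Woodworth and Srebro(2016)]{woodworth2016} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
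\end{thebibliography}

\newpage
\appendix

Appendix~\ref{app:pointer} proves the pointer chasing bound and can be read on its own. Appendix~\ref{app:instance} analyzes the hard instance and proves Theorems~\ref{thm:lower} and~\ref{thm:sum}. Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}.

\section{Pointer chasing}\label{app:pointer}
The following lemma is a variant of the argument of \citet{nisan1993}. Its notation is local to this appendix. Let $g_1,\dots,g_k:[N]\to[N]$ be independent uniformly random maps. Alice holds those of odd index and Bob those of even index. Let $v_0=1$ and $v_j=g_j(v_{j-1})$. In an \emph{exchange}, both players send a message at the same time.

\begin{lemma}\label{lem:pointer}
Consider a deterministic protocol whose transcript takes at most $e^H$ values. For $1\le j\le k$, any function of the first $j-1$ exchanges equals $v_j$ with probability at most
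\[
\frac1N+k\sqrt{\frac{H+k\ln N}{2N}}.
\]
\end{lemma}
\begin{proof}
Let $\Pi_j$ consist of the first $j$ exchanges together with $v_1,\dots,v_j$. Given $\Pi_{j-1}$, we obtain $\Pi_j$ by appending a function of Alice's input and a function of Bob's input. By induction, the two inputs are conditionally independent given $\Pi_j$.

Let $\delta_j$ be the expected total variation distance between the law of $v_{j+1}$ given $\Pi_j$ and the uniform law. Then $\delta_0=0$. Let $1\le j<k$, and suppose that Alice holds $g_{j+1}$, the other case being symmetric. Let $Y$ consist of $\Pi_{j-1}$ and Alice's $j$-th message. For $v\in[N]$, let $\eta_Y(v)\in[0,1]$ be the distance to uniform of the law of $g_{j+1}(v)$ given $Y$.

Given $\Pi_{j-1}$, Bob's $j$-th message and $v_j$ are functions of his input, so they are independent of Alice's input. It follows that $\delta_j=\E[\eta_Y(v_j)]$, and that $v_j$ has the same law given $Y$ as given $\Pi_{j-1}$. By the inequalities of Pinsker and Jensen,
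\[
\delta_j\le\delta_{j-1}+\E\Big[\frac1N\sum_v\eta_Y(v)\Big]\le\delta_{j-1}+\Big(\frac1{2N}\sum_vI(g_{j+1}(v);Y)\Big)^{1/2}.
\]
The values $g_{j+1}(v)$ are independent. The sum of mutual informations is therefore at most the entropy of $Y$, which is at most $H+k\ln N$. Finally, a function of $\Pi_{j-1}$ equals $v_j$ with probability at most $1/N+\delta_{j-1}$.
\end{proof}

\section{Analysis of the hard instance}\label{app:instance}

\subsection{The exact minimizer}\label{app:minimizer}
We first define a few scalars, none of which depends on the maps $\alpha_t,\beta_t$. Let $g\in(b,a)$ solve
\begin{equation}\label{eq:g}
\phi'(g)-\phi'(b)=\Lambda\big(\phi'(a)-\phi'(g)\big),
\end{equation}
and set
\[
\lambda=\frac{\Lambda(a-g)}{\omega(a)},\qquad\nu_t=2\sum_{s=t}^J\vartheta^{s-t}-1,\qquad e_t=4b-\frac{\nu_t\lambda\,\omega(4b)}{\Lambda}.
\]

\begin{lemma}[Levels]\label{lem:levels}
We have $g\ge a-b$ and $e_t\in[7b/2,4b]$. Moreover, there is $\zeta_t\in[3b,e_t]$ such that
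\begin{equation}\label{eq:zeta}
\Lambda\big(\phi'(e_t)-\phi'(\zeta_t)\big)=\Lambda\big(\phi'(4b)-\phi'(e_t)\big)-\big(\phi'(e_t)-\phi'(b)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $V=\phi'(a)-\phi'(b)$. Condition~\eqref{eq:condition} reads $\Lambda\ge3TV\omega(b)/b$. Since $\omega$ is nondecreasing,
\begin{equation}\label{eq:increments}
\frac{y-x}{\omega(y)}\le\phi'(y)-\phi'(x)\le\frac{y-x}{\omega(x)}\qquad(0<x\le y).
\end{equation}
With~\eqref{eq:g}, this gives $0<\lambda\le V$. Then~\eqref{eq:omega} yields $a-g\le VT\omega(b)/\Lambda\le b/3$. Next, $1\le\nu_t\le2(T+2)/7-1\le T/3$, so
\[
0\le4b-e_t\le\frac{4TV\omega(b)}{3\Lambda}\le\frac{4b}9.
\]

We also need a lower bound on $\lambda$. Since $g\ge a/2$, we have $\omega(a)\le2\omega(g)$. Using~\eqref{eq:increments}, \eqref{eq:g} and $g\ge16b$,
\[
\lambda\ge\frac\Lambda2\big(\phi'(a)-\phi'(g)\big)\ge\frac12\big(\phi'(16b)-\phi'(b)\big)\ge\phi'(4b)-\phi'(b).
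\]
The last step holds because $\int_{4b}^{16b}dx/\omega(x)=\int_b^{4b}4\,dy/\omega(4y)\ge\int_b^{4b}dy/\omega(y)$.

By~\eqref{eq:increments}, the right side of~\eqref{eq:zeta} is thus at least $\nu_t\lambda-(\phi'(4b)-\phi'(b))\ge0$. It is at most $\Lambda(\phi'(4b)-\phi'(e_t))\le\Lambda(\phi'(e_t)-\phi'(3b))$, because $\phi'$ is concave and increasing, and $e_t\ge7b/2$. The intermediate value theorem gives $\zeta_t$.
\end{proof}

These $\zeta_t$ are the caps used in~\eqref{eq:B}. We define three points of $X$ by their values in layer $t$:
\begin{center}
\begin{tabular}{cccc}
\toprule
&on $S_t^+$&on $S_t^-$&elsewhere\\
\midrule
$x^\star$&$g$&$e_t$&$b$\\
$u^\star$&$a$&$4b$&$b$\\
$v^\star$&$g$&$\zeta_t$&$b$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}[Minimizer]\label{lem:min}
For all maps $\alpha_t,\beta_t$, we have $u^\star\in C_A$ and $v^\star\in C_B$, so both sets are nonempty. The point $x^\star$ minimizes~\eqref{eq:hard} over $(0,\infty)^d$, and $F(x)-F(x^\star)\ge\sigma D_h(x,x^\star)$ for all $x$.
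\end{lemma}
\begin{proof}
\emph{Feasibility.} The \emph{path constraints} are~\eqref{eq:A1}, \eqref{eq:A2} with $(p,q)=(p_t,q_t)$, and~\eqref{eq:B} with $p=p_t$. Those of Alice hold with equality at $u^\star$, since $\vartheta(a+2b)=a-5b$. Those of Bob hold with equality at $v^\star$.

For $(p,q)\ne(p_t,q_t)$, the bounds~\eqref{eq:codes} give
\[
u^{\star(t)}[S^+(p,q)]-u^{\star(t)}[S^-(p,q)]=\frac{a-4b}{\ell}\sum_{j:\,c_p(j)=c_{p_t}(j)}s_q(j)s_{q_t}(j)\le\frac aT=b.
\]
The right side of~\eqref{eq:A2} is then nonpositive, whereas its left side is nonnegative on $X$. For $p\ne p_t$, at most $\ell/T$ coordinates of $S^-(p,\beta_t(p))$ lie in $P(p_t)$. The left side of~\eqref{eq:B} at $v^\star$ is then at most $b+a/T=2b\le\zeta_t$.

\emph{Optimality.} Minimizing $F$ amounts to minimizing the jointly convex function
\[
\Psi(x,u,v)=D_h(x,x_0)+\Lambda D_h(x,u)+\Lambda D_h(x,v)
\]
over $x>0$, $u\in C_A$ and $v\in C_B$. We check the first-order conditions at $(x^\star,u^\star,v^\star)$, using
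\[
\partial_xD_\phi(x,u)=\phi'(x)-\phi'(u),\qquad\partial_uD_\phi(x,u)=(u-x)/\omega(u).
\]
All partial derivatives of $\Psi$ vanish outside the sets $S_t^\pm$. The derivative in $x$ vanishes on $S_t^+$ by~\eqref{eq:g}, and on $S_t^-$ by~\eqref{eq:zeta}.

The derivative in $v$ vanishes on $S_t^+$, and is a nonpositive constant on $S_t^-$ since $\zeta_t\le e_t$. Bob's path constraints thus give $\nabla_v\Psi^\top(v-v^\star)\ge0$ for all $v\in C_B$.

The derivative in $u$ equals $\lambda w_t$ on $S_t^+$ and $\lambda\nu_tw_t$ on $S_t^-$. Write $A_t(u)\ge0$ for Alice's path constraint whose left side involves layer $t$, where $A_t$ is the left side minus the right side. Let
\[
\mu_t=\vartheta^{-1}w_t\sum_{s=t}^J\vartheta^{s-t}\ge0,\qquad\mu_{J+1}=0.
\]
Since $w_{t+1}=\vartheta^2w_t$, we have $\vartheta\mu_t-\mu_{t+1}=w_t$ and $\vartheta\mu_t+\mu_{t+1}=\nu_tw_t$. Hence $\nabla_u\Psi=\lambda\ell\sum_t\mu_t\nabla A_t$. As $A_t$ is affine and $A_t(u^\star)=0$, we get $\nabla_u\Psi^\top(u-u^\star)=\lambda\ell\sum_t\mu_tA_t(u)\ge0$ for all $u\in C_A$.

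Therefore $x^\star$ minimizes $F$ on the open orthant, and $\nabla F(x^\star)=0$. The last claim follows from the convexity of $F-\sigma h$.
\end{proof}

In particular, $D_h(x^\star,x_0)=\ell\sum_tw_t(D_\phi(g,b)+D_\phi(e_t,b))$ is positive and does not depend on the maps.

\subsection{The two-party bound}
For a pair $(p,q)$, let $\xi_t^{p,q}$ be the layer that equals $g$ on $S^+(p,q)$, $e_t$ on $S^-(p,q)$, and $b$ elsewhere. For two layers $y,\xi$, write $D(y,\xi)=\sum_kD_\phi(y_k,\xi_k)$. We \emph{decode} layer $t$ of a point $x$ as the first pair $(p,q)$ that minimizes $D(x^{(t)},\xi_t^{p,q})$. This uses public data only.

\begin{lemma}[Decoding]\label{lem:decode}
If layer $t$ of $x\in X$ does not decode to $(p_t,q_t)$, then $D(x^{(t)},x^{\star(t)})\ge\ell a^2/(48\,\omega(a))$.
\end{lemma}
\begin{proof}
Let $(p,q)$ be the decoded pair. By~\eqref{eq:codes}, the set $S_t^+\setminus S^+(p,q)$ has at least $\ell(1-1/T)/2\ge\ell/3$ elements. On each of them, $x^{\star(t)}$ equals $g\ge a-b$, and $\xi_t^{p,q}$ equals some $y\le4b$. Thus $g-y\ge3a/4$. Since $\phi''\ge1/\omega(a)$ on $[b,a]$, every $z\in[b,a]$ satisfies
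\[
D_\phi(z,g)+D_\phi(z,y)\ge\frac{(z-g)^2+(z-y)^2}{2\omega(a)}\ge\frac{(g-y)^2}{4\omega(a)}\ge\frac{a^2}{8\omega(a)}.
\]
Summing gives $2D(x^{(t)},x^{\star(t)})\ge D(x^{(t)},x^{\star(t)})+D(x^{(t)},\xi_t^{p,q})\ge\ell a^2/(24\,\omega(a))$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $J_0,Q\ge1$ be integers, and take $J=J_0+T$, $M=2J+Q$ and $N=M^8$. Draw all maps independently and uniformly. Consider a deterministic two-party protocol with at most $2J_0$ exchanges, whose messages have fixed lengths totalling at most $Q$ bits, and after which one player outputs $\hat x\in X$. With probability at least $39/40$,
\begin{equation}\label{eq:two}
\frac{F(\hat x)-F(x^\star)}\sigma\ \ge\ D_h(\hat x,x^\star)\ \ge\ \frac{e^{-20J_0/T}}{192\ln T}\,D_h(x^\star,x_0).
\end{equation}
\end{lemma}
\begin{proof}
Add one exchange in which that player announces the decoded value of $q$ for each of the layers $J_0+1,\dots,J$. We apply Lemma~\ref{lem:pointer} with $k=2J$ and $H=Q+T\ln N$. The pointer $q_t$ has index $2t$ along the path, and $2t-1\ge2J_0+1$ for $t>J_0$. Since $M\ge40$ and $T\le J\le M/2$,
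\[
H+k\ln N\le M+12M\ln M\le2M^2.
\]
Each announced value is therefore correct with probability at most $M^{-8}+M^{-2}\le2M^{-2}$. By a union bound, all $T$ values are wrong with probability at least $1-1/M\ge39/40$.

Let $W=\sum_{t\ge1}\vartheta^{2t}$. For $T\ge20$, we have $\vartheta^{2T}\le1/2$ and $\vartheta^{-1}=1+7/(T-5)\le e^{10/T}$. The weights of the last $T$ layers thus sum to
\[
\vartheta^{2J_0}(1-\vartheta^{2T})W\ge e^{-20J_0/T}W/2.
\]
On the event above, Lemma~\ref{lem:decode} gives
\[
D_h(\hat x,x^\star)\ge e^{-20J_0/T}\,\frac{W\ell a^2}{96\,\omega(a)}.
\]
On the other hand, $\omega(x)\ge x\,\omega(a)/a$ for $x\le a$, so
\[
D_h(x^\star,x_0)\le2W\ell\,D_\phi(a,b)\le2W\ell a\int_b^a\frac{dx}{\omega(x)}\le\frac{2W\ell a^2\ln T}{\omega(a)}.
\]
These two bounds and Lemma~\ref{lem:min} prove~\eqref{eq:two}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We use Lemma~\ref{lem:two} with $J_0=\lceil R/(2\Delta)\rceil$ and $Q=n^2BR$. Then $d=4JT\lceil32T^2\ln M\rceil$ has the announced order. Fix the randomness of the protocol. We simulate the network with two players, as is standard in distributed computing \citep{dassarma2012}.

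Split the $R$ rounds into $\lceil R/\Delta\rceil\le2J_0$ phases of at most $\Delta$ rounds. Suppose that both players know all messages sent before some phase. Alice knows the function of every node outside $\cB$. By induction on $s$, she can compute the messages sent in the first $s$ rounds of the phase by every node at distance at least $s$ from $\cB$. She thus obtains all messages sent by $\cA$ during the phase. Similarly, Bob obtains those sent by $\cB$.

The players send each other these messages in one exchange. All remaining nodes hold the zero function, so both players can then reconstruct every message of the phase. The simulation uses at most $Q$ bits in total. At the end, a player who knows the function of the output node computes $\hat x$.

For each fixed value of the randomness, \eqref{eq:two} thus holds with probability at least $39/40$ over the maps. By averaging, there are fixed maps for which it holds with this probability over the randomness. Finally, $20J_0/T\le10R/(\Delta T)+1$ and $192e<600$. \qed

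\subsection{Proof of Theorem~\ref{thm:sum}}
Take $m/2$ independent copies of the instance of Lemma~\ref{lem:two}, on disjoint blocks of coordinates, with $\Lambda=\kappa/m$, $J_0=\lceil2U/m\rceil$ and $Q=4J_0B$. Each block contributes the two summands $\sigma\Lambda E_{C_A}$ and $\sigma\Lambda E_{C_B}$, and $h$ is the sum of the block kernels. Fix the randomness of the algorithm. Call a block \emph{light} if its two summands receive at most $2J_0$ calls in total. At least half of the blocks are light.

Fix one block, and condition on the maps of all the others. Alice and Bob can simulate the algorithm with one exchange for each call to this block, in which the owner of the summand sends the answer and the other player sends zeros. They stop and output $x_0$ if the block turns out not to be light. By Lemma~\ref{lem:two}, the block is light and violates~\eqref{eq:two} with probability at most $1/40$.

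By Markov's inequality, with probability at least $9/10$, this happens for at most a quarter of the blocks. Then~\eqref{eq:two} holds for at least a quarter of the blocks. Both the suboptimality and $D_h(x^\star,x_0)$ are sums of nonnegative block terms, and the terms of the latter are all equal. We conclude by averaging as before, using $20J_0/T\le40U/(mT)+1$ and $768e<2400$. \qed

\section{Convergence of the dual-free method}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}
For $c\ge0$ and $z>0$, the monotonicity of $\omega$ and the definition of $\chi_\phi$ give
\[
\frac{\theta^2}{\omega(c+\theta z)}\le\frac{\theta^2}{\omega(\theta z)}\le\frac1{\chi_\phi(1/\theta)\,\omega(z)}.
\]
We have $\chi_\phi(1/\theta)\ge2\kappa$ and $\theta\le1/2$. Applying~\eqref{eq:taylor} to each coordinate therefore gives
\begin{equation}\label{eq:triangle}
L\,D_h(x_{t+1},y_t)\le\frac\sigma2D_h(z_{t+1},z_t)\le(1-\theta)\sigma D_h(z_{t+1},z_t).
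\end{equation}
Let $f=\sum_if_i$ and $\psi=\sigma D_h(\cdot,x_0)$, and let $l_t\le f$ be the linearization of $f$ at $y_t$. Rounding ensures that $|(\mathrm{Sum}(y)-\nabla f(y))^\top(x-x')|\le\delta$ for all $x,x'\in X$. The objective that defines $z_{t+1}$ equals $\sigma h$ plus an affine function. Its optimality condition thus yields
\begin{equation}\label{eq:three}
\theta(l_t+\psi)(z_{t+1})+(1-\theta)\sigma D_h(z_{t+1},z_t)\le\theta F(x^\star)+\theta\delta+(1-\theta)\sigma D_h(x^\star,z_t)-\sigma D_h(x^\star,z_{t+1}).
\end{equation}
By relative smoothness and convexity,
\[
F(x_{t+1})\le(1-\theta)F(x_t)+\theta(l_t+\psi)(z_{t+1})+L\,D_h(x_{t+1},y_t).
\]
Let $\cL_t=F(x_t)-F(x^\star)+\sigma D_h(x^\star,z_t)$. Combining the last inequality with~\eqref{eq:triangle} and~\eqref{eq:three} gives $\cL_{t+1}\le(1-\theta)\cL_t+\theta\delta$.

For the first step, let $l_0$ be the linearization of $f$ at $x_0$. The same arguments give
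\[
F(x_1)\le l_0(x_1)+(L+\sigma)D_h(x_1,x_0)\le F(x^\star)+\delta+L\,D_h(x^\star,x_0)-(L+\sigma)D_h(x^\star,x_1).
\]
Hence $\cL_1\le L\,D_h(x^\star,x_0)+\delta$, and the rate follows by induction. Each coordinate of a partial sum is an integer multiple of the rounding step, and this integer is at most $n+n^2\Gamma\,\mathrm{diam}_1X/\delta$ in absolute value. This gives the message length. \qed

\subsection{Proof of Corollary~\ref{cor:main}}
For the upper bounds, apply Theorem~\ref{thm:upper} with $\delta=\varepsilon\sigma\rho/2$ and $t=1+\lceil2T_\phi(\kappa)\ln(2\kappa/\varepsilon)\rceil$.

For the lower bounds, take $\Delta=\Delta_G$ and $\rho=D_h(x^\star,x_0)$. Suppose that some integer $T\in[20,\kappa]$ and some $b$ satisfy~\eqref{eq:condition}. For large $\kappa$, we have $600\ln T<\sqrt\kappa\le\varepsilon^{-1/2}$. Theorem~\ref{thm:lower} then shows that $R=\lfloor\Delta_GT\ln\varepsilon^{-1}/20\rfloor$ rounds do not suffice, in the announced dimension. It remains to choose $T$. Each choice below lies in $[20,\kappa]$ for large $\kappa$.

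\paragraph{General kernels.} Take $T=\lfloor T_\phi(\kappa)/(12\ln\kappa)\rfloor$, so that $\chi_\phi(T)\le\kappa/(12\ln\kappa)$. Choose $b$ such that $T^2\omega(b)/\omega(Tb)\le2\chi_\phi(T)$. Since $\omega(sb)\ge(s/T)\,\omega(Tb)$ for $s\le T$, the right side of~\eqref{eq:condition} is at most $12\chi_\phi(T)\ln T\le\kappa$.

\paragraph{Entropy and powers.} If $\omega(x)=x^{2-r}$ with $r\in[1,2]$, then $\chi_\phi(T)=T^r$, so $T_\phi(\kappa)=\kappa^{1/r}$. For $r>1$, the right side of~\eqref{eq:condition} is at most $6T^r/(r-1)$, and we take $T=\lfloor((r-1)\kappa/6)^{1/r}\rfloor$. In all these cases, $wD_\phi(x,y)=D_\phi(w^{1/r}x,w^{1/r}y)$. A public rescaling of the coordinates thus makes the kernel unweighted.

\paragraph{Bounded condition number.} Take $\omega(x)=\min(K,1+x)$ and $b=1$. Then $\chi_\phi(T)\ge T^2/K$, so $T_\phi(\kappa)\le\sqrt{\kappa K}$. The integral in~\eqref{eq:condition} is at most $2\ln K+2T/K$, so we may take
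\[
T=\Big\lfloor\min\Big(\frac\kappa{24\ln K},\sqrt{\frac{\kappa K}{24}}\Big)\Big\rfloor.
\]
In the coordinates $\sqrt{w_k}\,x_k$, the Hessian of $h$ is diagonal with entries in $[1/K,1]$. \qed

\end{document}
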